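\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Light-Cone Units and the Universality of\\ Lorentz-Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks are commonly assembled from tensor products and nonlinear functions of invariants. This construction is universal for compact groups. We decide whether it is universal for the non-compact groups $O(p,q)$ and $Sp(n,\R)$, for continuous maps from $N$ vectors to a tensor. For the symplectic group it always is. For $O(p,q)$ with $p,q\geq1$ and a non-scalar output, it is universal if and only if $N<p+q$. In particular, some locally Lipschitz, permutation invariant, Lorentz-equivariant map of four vectors cannot be approximated, whatever continuous invariants the network is given. We identify the missing maps and prove that one layer of explicit \emph{light-cone units} gives a continuous, exactly equivariant and universal architecture. The proper and orthochronous Lorentz groups are covered as well. On future-directed momenta, the usual construction is shown to be universal without new units.
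\end{abstract}

\section{Introduction}

\subsection{State of the art}
If a group is compact, a continuous equivariant map can be approximated by a polynomial, and the polynomial can be averaged over the group without loss of accuracy. Consequently, finitely many equivariant polynomials, multiplied by neural networks in the invariants, form a universal model \cite{Yarotsky}. For vector inputs and an isometry group the invariants are the inner products, and one obtains the model of Villar et al.\ \cite{Villar}. The same design is used for the Lorentz group in particle physics \cite{LGN}, \cite{LorentzNet}, \cite{PELICAN}.

The Lorentz group has no invariant probability measure, so the averaging step is not available. Universality of tensor-product networks for $SO^+(1,3)$ is nevertheless stated in \cite[Theorem 4.1]{LGN}, by appeal to \cite{Yarotsky}. Gregory et al.\ \cite[Corollary 3]{Gregory} prove that the model represents every \emph{entire} map from vectors to tensors that is equivariant under $O(p,q)$ or $Sp(n,\R)$. Holomorphic maps are also treated in \cite{Zhou}. These results do not say whether such maps are dense among the continuous equivariant ones.

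Two obstructions are known. Lawrence and Harris \cite{LH} exhibit an $SL(2,\R)$-equivariant map on positive binary forms of degree eight that is not a limit of equivariant polynomials times invariants. Their argument uses the monomial structure of one such form and does not concern vector inputs. Hume et al.\ \cite{Hume} observe that Lorentz-equivariant architectures miss the time orientation, and they propose a correction.

To our knowledge, two questions have remained open for vector inputs. Is the usual model universal for the full groups $O(p,q)$ and $Sp(n,\R)$? If it is not, which continuous and exactly equivariant model is? We answer both.

\subsection{Basic idea of the light-cone construction}
In Minkowski space $\R^{1,3}$, take orthonormal spacelike vectors $u_1,u_2$ and a null vector $\ell\ne0$ orthogonal to them. The inputs
\[
X_a=(u_1,\;u_2,\;a_1\ell,\;a_2\ell),\qquad a\in\R^2,
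\]
all have the same inner products. A boost along $\ell$ acts on them as the dilation $a\mapsto e^sa$. An output $h(a)\ell$ respects this boost whenever $h$ is homogeneous of degree one, but the usual networks only produce linear $h$.

The issue is whether a nonlinear $h$ extends to a continuous equivariant map on all inputs. Here it does, because the plane orthogonal to $u_1,u_2$ has just two null directions, which can be treated separately. When the null directions form a continuum, we show that continuity forces the corresponding homogeneous functions to be polynomials. Minkowski planes are therefore the only source of missing maps.

\subsection{Contributions}
\begin{itemize}
\item We determine all groups $O(p,q)$ and $Sp(n,\R)$, all numbers of input vectors and all output ranks for which the usual model is universal. In the other cases we describe its closure exactly (Theorem~\ref{thm:gram}). Outputs of rank $r$ and class $C^r$ are always approximable, and $C^{r-1,1}$ does not suffice.
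\item We show that the failure cannot be repaired by more continuous invariants, or by finitely many fixed equivariant features (Theorem~\ref{thm:lower}). In particular, \cite[Theorem 4.1]{LGN} does not hold for uniform approximation on compact sets, even if the time orientation is supplied through continuous invariants.
\item We construct a continuous, exactly equivariant and universal architecture for $O(p,q)$ (Theorem~\ref{thm:main}), and for $SO(p,q)$, $O^+(1,q)$ and $SO^+(1,q)$ (Theorem~\ref{thm:ortho}, Corollary~\ref{cor:so}).
\item We prove that the usual model is universal on future-directed momenta, for any number of particles (Theorem~\ref{thm:causal}).
\end{itemize}

\subsection{Structure of the paper}
Section 2 describes continuous equivariant maps on the sets where all inner products are fixed. Section 3 derives the approximation theorems. Section 4 deals with orientations of time and space, and Section 5 contains examples.

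\subsection{Notation}
The space $V=\R^n$ carries a nondegenerate bilinear form $\ip{\cdot}{\cdot}$, which is either the standard symmetric form with $p$ positive and $q$ negative squares or the standard symplectic form. Its isometry group is $G=G(V)$, with identity component $G^0$ and Lie algebra $\g$. A \emph{Minkowski plane} is a space with a symmetric form of signature $(1,1)$. The symbol $|\cdot|$ denotes Euclidean norms, while $\perp$ refers to the form.

A tuple $X=(x_1,\dots,x_N)\in V^N$ is viewed as an $n\times N$ matrix. Its Gram matrix is $\Gamma(X)=(\ip{x_i}{x_j})_{i,j}$, and $X_I$ is the subtuple indexed by $I$. For $c\in(\R^N)^{\otimes m}$ we have $X^{\otimes m}c=\sum c_{j_1\dots j_m}x_{j_1}\otimes\dots\otimes x_{j_m}$. If $Y$ is a basis of a nondegenerate subspace $U$, the tensor $\eta_U=\sum_{i,j}(\Gamma(Y)^{-1})_{ij}\,y_i\otimes y_j$ does not depend on $Y$. We write $\eta=\eta_V$, so that $\eta=\eta_U+\eta_{U^\perp}$.

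The group acts diagonally on $V^N$ and on $V^{\otimes r}$. Equivariance refers to $G$ unless another group is named. A map is \emph{approximable} by a class if it is a uniform limit of members of the class on every compact set. A class of equivariant maps is \emph{universal} if every continuous equivariant map is approximable by it. A continuous non-polynomial activation $\sigma:\R\to\R$ is fixed throughout.

\section{Equivariant Maps of Vectors}

\subsection{Tensors fixed by a stabilizer}
An \emph{elementary tensor} in given vectors is a tensor product of some of these vectors, with repetitions allowed, and some copies of $\eta$, followed by a permutation of the slots. Let $\E$ be the linear span, with constant coefficients, of the maps that send $X$ to an elementary tensor in $x_1,\dots,x_N$. The rank will be clear from the context. We use the following classical facts; see \cite{Artin} for (F1) and \cite{Weyl}, \cite{GW} for the others.
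\begin{itemize}
\item[(F1)] (Witt's theorem.) Linearly independent tuples with equal Gram matrices lie in the same $G$-orbit.
\item[(F2)] (First fundamental theorem.) The $G$-fixed tensors are spanned by slot permutations of tensor powers of $\eta$. Equivalently, equivariant linear maps between tensor powers of $V$ are spanned by compositions of contractions, insertions of $\eta$ and permutations.
\item[(F3)] (Schur--Weyl duality.) For a finite-dimensional space $L$, every $GL(L)$-equivariant polynomial map $L^N\to L^{\otimes m}$ has the form $Z\mapsto Z^{\otimes m}c$.
\item[(F4)] (Trace decomposition.) A tensor is \emph{traceless} if all its contractions with the form vanish. There is an equivariant projection $\pi$ onto the traceless tensors which annihilates every tensor with a factor $\eta$ in some pair of slots. Moreover, every $T\in V^{\otimes r}$ is a finite sum of slot permutations of tensors $\eta^{\otimes j}\otimes T_\beta$, where each $T_\beta$ is traceless and depends linearly and equivariantly on $T$.
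\end{itemize}

\begin{lemma}\label{lem:fixed}
Let $U_1\subset V$ be nondegenerate. Assume that either
\begin{itemize}
\item[1)] $U=U_1$, or
\item[2)] $U=U_1\oplus\R v$, where $0\neq v\in U_1^\perp$, $\ip vv=0$, and $U_1^\perp$ is not a Minkowski plane.
\end{itemize}
If $T\in V^{\otimes r}$ is fixed by all isometries that fix $U$ pointwise, then $T$ is a linear combination of elementary tensors in vectors of $U$.
\end{lemma}
\begin{proof}
Expand $T$ according to $V=U_1\oplus U_1^\perp$, using a basis of $U_1$. The coefficients are tensors over $U_1^\perp$, and they are fixed by the same isometries. Since $\eta_{U_1^\perp}=\eta-\eta_{U_1}$, we may assume $U_1=0$. Case 1) is then (F2).

In case 2), let $G_v$ be the stabilizer of $v$. Choose a null vector $v'$ with $\ip v{v'}=1$. The boost that multiplies $v$ by $e^s$, multiplies $v'$ by $e^{-s}$ and fixes their orthogonal complement is diagonalizable and normalizes $G_v$. So we may assume that it multiplies $T\ne0$ by $e^{js}$ for an integer $j$.

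The algebra $\g_\C$ is semisimple, since $V$ is symplectic or $n\geq3$. The stabilizer of the line $\C v$ contains a Borel subalgebra, and it is spanned by the generator of the boost and the Lie algebra of $G_v$. Thus $T$ is a highest weight vector whose weight is $j$ times that of $v$. It follows that $j\geq0$ and that $T$ and $v^{\otimes j}$ generate isomorphic irreducible modules. By complete reducibility, $T=\Phi(v^{\otimes j})$ for some $\g_\C$-linear map $\Phi:V_\C^{\otimes j}\to V_\C^{\otimes r}$.

This map commutes with the identity component of the complex isometry group. In the symmetric case, replace $\Phi$ by $(\Phi+R\Phi R)/2$, where $R\in G_v$ is the reflection in a non-null vector of $v^\perp$. In both cases the real part of $\Phi$ is now $G$-equivariant and sends $v^{\otimes j}$ to $T$. The claim follows from (F2).
\end{proof}

\subsection{Rigidity on the null cone}
The \emph{null cone} is the set $\{X\in V^N:\Gamma(X)=0\}$.

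\begin{lemma}\label{lem:span}
Let $f:V^N\to V^{\otimes m}$ be continuous and equivariant, with traceless values. If $\Gamma(X)=0$, then $f(X)\in(\spn X)^{\otimes m}$.
\end{lemma}
\begin{proof}
Write $X=Y_0A$, where $Y_0\in V^k$ is a basis of $\spn X$. For generic $Y\in V^k$, the space $\spn Y$ is nondegenerate, unless $V$ is symplectic and $k$ is odd, in which case its radical is a line. Choose generic tuples $Y_i\to Y_0$. The tensor $f(Y_iA)$ is traceless and fixed by the stabilizer of $Y_i$. Lemma~\ref{lem:fixed} and (F4) give
\[
f(Y_iA)=\pi\big(Y_i^{\otimes m}c_i\big),\qquad c_i\in(\R^k)^{\otimes m}.
\]
Since $\Gamma(Y_0)=0$, we have $\pi\circ Y_0^{\otimes m}=Y_0^{\otimes m}$. This linear map is injective, so the maps $\pi\circ Y_i^{\otimes m}$ are uniformly bounded below for large $i$. Hence the sequence $c_i$ is bounded. Passing to a convergent subsequence, we obtain $f(X)=Y_0^{\otimes m}c$.
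\end{proof}

Let $L$ be a maximal subspace on which the form vanishes identically. Choose a basis $\ell_1,\dots,\ell_k$ of $L$ and vectors $\ell_1',\dots,\ell_k'$ with $\ip{\ell_i}{\ell'_j}=\delta_{ij}$ and $\ip{\ell'_i}{\ell'_j}=0$. Let $L'$ be their span and $V_0=(L\oplus L')^\perp$. Define $\dn(s)\in G^0$ as multiplication by $e^s,1,e^{-s}$ on $L,V_0,L'$, respectively. Let $P$ be the projection onto $L$ along $V_0\oplus L'$.

The next lemma replaces averaging over the group. It uses a degeneration along $\dn(s)$, as in the Hilbert--Mumford criterion \cite{MFK}.

\begin{lemma}\label{lem:dil}
Let $D\subset V^N$ be closed and invariant under $G^0$ and under positive scalings. Let $f:D\to V^{\otimes m}$ be continuous and $G^0$-equivariant. If $X\in D$, $B\in\g$ and $B^3=0$, then
\[
t\mapsto P^{\otimes m}f(Pe^{tB}X)
\]
is a polynomial of degree at most $2m$.
\end{lemma}
\begin{proof}
We have $P\dn(s)=e^sP$, and $e^{-s}\dn(s)\to P$ as $s\to+\infty$. Therefore $Pe^{tB}X\in D$ and
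\begin{align*}
P^{\otimes m}f(Pe^{tB}X)
&=\lim_{s\to+\infty}P^{\otimes m}f\big(\dn(s)e^{tB}e^{-s}X\big)\\
&=\lim_{s\to+\infty}(Pe^{tB})^{\otimes m}\,e^{ms}f(e^{-s}X).
\end{align*}
For each $s$, the last expression is a polynomial in $t$ of degree at most $2m$. Pointwise limits preserve this property.
\end{proof}

\begin{proposition}\label{prop:rigid}
Assume that $V$ is not a Minkowski plane. Let $f:V^N\to V^{\otimes m}$ be continuous and equivariant, with traceless values. Then there is one $c\in(\R^N)^{\otimes m}$ such that $f(X)=X^{\otimes m}c$ on the whole null cone.
\end{proposition}
\begin{proof}
If $L=0$, the null cone is $\{0\}$ and Lemma~\ref{lem:span} applies. Otherwise fix $i\leq k$. We first construct $B\in\g$ and $w\in V$ with
\begin{equation}\label{eq:B}
B^3=0,\qquad BL=0,\qquad Bw=\ell_i,\qquad Pw=0.
\end{equation}
In the symplectic case take $Bx=\ip{\ell_i}{x}\ell_i$ and $w=\ell_i'$. In the symmetric case $\dim L^\perp=n-k\geq2$, because $V$ is not a Minkowski plane. Take $u\in L^\perp$ linearly independent of $\ell_i$ and put
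\begin{equation}\label{eq:nullrot}
Bx=\ip ux\ell_i-\ip{\ell_i}xu.
\end{equation}
Then $BL=0$ and $Bu\in L$, so $B^3=0$. Choose $w$ with $\ip uw=1$ and $\ip{\ell_i}w=0$, and replace it by $w-Pw$. This gives \eqref{eq:B}.

For $Z\in L^N$ and $y\in\R^N$, the identities \eqref{eq:B} yield
\[
Pe^{tB}(Z+wy^\top)=Z+t\ell_iy^\top .
\]
By Lemma~\ref{lem:span}, $f$ maps $L^N$ into $L^{\otimes m}$, on which $P^{\otimes m}$ is the identity. Lemma~\ref{lem:dil} now shows that $f|_{L^N}$ is a polynomial of degree at most $2m$ in each of its $kN$ coordinates separately. Lagrange interpolation in one coordinate after another shows that it is a polynomial.

Every element of $GL(L)$ extends to an isometry, so (F3) gives $f(Z)=Z^{\otimes m}c$ on $L^N$. Both sides are equivariant, and by (F1) the null cone is $G\cdot L^N$.
\end{proof}

\subsection{Fibers of the Gram map}
For $m\geq1$, let $\Hc_m$ be the space of continuous real functions $h$ on a Euclidean space such that $h(\lambda a)=\lambda^mh(a)$ for all real $\lambda\ne0$.

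Suppose that the form is symmetric and $p,q\geq1$. For $I\subset\{1,\dots,N\}$ with $|I|=n-2$, let $\Omega_I$ be the open set of tuples for which $\Gamma(X_I)$ has signature $(p-1,q-1)$. For $X\in\Omega_I$, the space $(\spn X_I)^\perp$ is a Minkowski plane. Choose null vectors $\ell_\pm$ in it with $\ip{\ell_+}{\ell_-}=1$, and put
\[
a=(\ip{x_j}{\ell_-})_{j\notin I},\qquad b=(\ip{x_j}{\ell_+})_{j\notin I}.
\]
The projection of $x_j$ onto this plane is $a_j\ell_++b_j\ell_-$.

\begin{definition}\label{def:lift}
The light-cone lift of $h\in\Hc_m$ is
\[
\Lambda_I^m[h](X)=h(a)\,\ell_+^{\otimes m}+h(b)\,\ell_-^{\otimes m},\qquad X\in\Omega_I .
\]
\end{definition}
The pair $\ell_\pm$ is unique up to interchange and the rescaling $(\lambda\ell_+,\lambda^{-1}\ell_-)$. Neither operation changes the lift, so it is well defined and equivariant. Locally on $\Omega_I$ the vectors $\ell_\pm$ can be chosen smoothly, so the lift is as regular as $h$.

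We return to an arbitrary form. A nonempty fiber $\F=\Gamma^{-1}(\Gamma_0)$ can be reduced to a null cone by an explicit instance of Luna's slice construction \cite{Luna}. Being symmetric or skew-symmetric, $\Gamma_0$ has an invertible principal submatrix $(\Gamma_0)_{II}$ whose size is the rank of $\Gamma_0$. Let $J$ be the complement of $I$. For $X\in\F$ set
\[
U(X)=\spn X_I,\qquad M=(\Gamma_0)_{II}^{-1}(\Gamma_0)_{IJ},\qquad Z(X)=X_J-X_IM .
\]
The columns of $Z(X)$ lie in $U(X)^\perp$. The Gram matrix of $(X_I,Z(X))$ is block diagonal and has the same rank as $\Gamma_0$, so $\Gamma(Z(X))=0$. We call $\F$ \emph{exceptional} if $U(X)^\perp$ is a Minkowski plane. This depends only on $\Gamma_0$, and it implies $\F\subset\Omega_I$.

\begin{proposition}\label{prop:fiber}
Let $f:V^N\to V^{\otimes r}$ be continuous and equivariant.
\begin{itemize}
\item[1)] On a non-exceptional fiber, $f$ coincides with an element of $\E$.
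\item[2)] On an exceptional fiber, $f$ is the sum of an element of $\E$ and finitely many slot permutations of maps
\[
E_\beta\otimes\Lambda_I^{m_\beta}[h_\beta],\qquad E_\beta\in\E,\quad h_\beta\in\Hc_{m_\beta},\quad 1\leq m_\beta\leq r .
\]
Each $h_\beta(a)$ is a fixed linear functional of $f(X^0+\ell a^\top)$. Here $X^0\in\F$ spans $U(X^0)$, the vector $\ell\in U(X^0)^\perp$ is null, and $a\in\R^J$ is extended by zeros.
\item[3)] If all $h_\beta$ in 2) are polynomials, then $f$ coincides with an element of $\E$ on the fiber.
\end{itemize}
\end{proposition}
\begin{proof}
Subtracting $Z(X)$ from the columns $X_J$ of any $X\in\F$, we obtain $X^0\in\F$ with $Z(X^0)=0$. Put $V'=U(X^0)^\perp$. The map
\[
\tilde f(Z)=f(X^0_I,\;X^0_J+Z),\qquad Z\in(V')^J,
\]
is continuous and $G(V')$-equivariant. Expand its values according to $V=U(X^0)\oplus V'$ and apply (F4) in $V'$. Then $\tilde f(Z)$ is a sum of slot permutations of
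\[
x^0_{i_1}\otimes\dots\otimes x^0_{i_l}\otimes\eta_{V'}^{\otimes j}\otimes f_\beta(Z),\qquad i_1,\dots,i_l\in I .
\]
Each $f_\beta$ is a linear image of $\tilde f$, is $G(V')$-equivariant, and has traceless values in $(V')^{\otimes m_\beta}$.

Given $X\in\F$, use (F1) to choose $g\in G$ with $gX_I^0=X_I$. Then $f(X)=g\tilde f(g^{-1}Z(X))$ is the corresponding sum of slot permutations of
\begin{equation}\label{eq:terms}
x_{i_1}\otimes\dots\otimes x_{i_l}\otimes(\eta-\eta_{U(X)})^{\otimes j}\otimes gf_\beta\big(g^{-1}Z(X)\big).
\end{equation}
On $\F$, the tensor $\eta_{U(X)}$ and the columns of $Z(X)$ are given by elements of $\E$. If $\F$ is not exceptional, Proposition~\ref{prop:rigid} shows that the last factor in \eqref{eq:terms} is $Z(X)^{\otimes m_\beta}c_\beta$. This proves 1).

Let $V'$ be a Minkowski plane with null basis $\ell_\pm$ as above, and write $Z=\ell_+a^\top+\ell_-b^\top$. The equation $\Gamma(Z)=ab^\top+ba^\top=0$ means that $a=0$ or $b=0$. Put $m=m_\beta$. Lemma~\ref{lem:span} gives $f_\beta(\ell_+a^\top)=h_\beta(a)\ell_+^{\otimes m}$ with $h_\beta$ continuous. Equivariance under the interchange of $\ell_\pm$ gives $f_\beta(\ell_-b^\top)=h_\beta(b)\ell_-^{\otimes m}$. Equivariance under rescaling gives $h_\beta(\lambda a)=\lambda^mh_\beta(a)$.

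If $m=0$, continuity at zero makes $h_\beta$ constant. If $m\geq1$, then $h_\beta(0)=0$, and the last factor in \eqref{eq:terms} equals $\Lambda^m_I[h_\beta](X)$. This proves 2). Finally, if $h_\beta(a)=\sum c_{j_1\dots j_m}a_{j_1}\cdots a_{j_m}$, then $\Lambda_I^m[h_\beta](X)=Z(X)^{\otimes m}c$ whenever $a=0$ or $b=0$. This proves 3).
\end{proof}

\section{Equivariant Universal Approximation}

\subsection{Networks built from inner products}
\begin{definition}
A Gram network is a finite sum $\sum_j\varphi_j(\Gamma(X))E_j(X)$, where $E_j\in\E$ and each $\varphi_j$ is a scalar network with one hidden layer and activation $\sigma$. A tensor-product network is a finite sum $\sum_j\alpha_j(X)Q_j(X)$, where each $\alpha_j$ is any continuous $G^0$-invariant function and each $Q_j$ is any $G^0$-equivariant polynomial map.
\end{definition}
Gram networks are the models of \cite{Villar}, \cite{Gregory}. The second class contains the first. It is closed under tensor products, under equivariant linear maps, and under continuous functions applied to invariant components. It therefore contains every network, of any depth, that is built from these operations, as in \cite[Theorem 4.1]{LGN}. We prove lower bounds for the larger class and approximation results for the smaller one.

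\begin{theorem}\label{thm:lower}
Let $G=O(p,q)$ with $p,q\geq1$, and let $N\geq n$ and $r\geq1$. There is a circle $S\subset V^N$ with the following properties.
\begin{itemize}
\item[1)] There is an equivariant, permutation invariant map $f:V^N\to V^{\otimes r}$ of class $C^{r-1,1}_{\rm loc}$ such that every tensor-product network $F$ satisfies
\[
\max_S|f-F|\;\geq\;\max_S|f|=1 .
\]
\item[2)] For any finitely many continuous maps $B_j:V^N\to V^{\otimes r}$, there is an equivariant, permutation invariant $f$ of the same regularity such that
\[
\Big\|f-\sum_j\alpha_jB_j\Big\|_{L^2(S)}\geq\|f\|_{L^2(S)}>0
\]
for all continuous $G^0$-invariant functions $\alpha_j$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d$. For $k\geq1$, define a function on $\R^{N-n+2}$ by
\[
h_k(a)=|a|^r\,T_{r+2k}\!\left(\frac{\sum_ja_j}{\sqrt2\,|a|}\right),\qquad h_k(0)=0 .
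\]
It is symmetric in its arguments, belongs to $\Hc_r$ and is smooth away from zero. Hence it is of class $C^{r-1,1}$. Take a smooth function $\chi$ that vanishes near $0$ and has $\chi(1)=1$. Put
\[
f_k(X)=\sum_{|I|=n-2}\chi\big(|\det\Gamma(X_I)|\big)\,\Lambda^r_I[h_k](X),
\]
where each term is zero outside $\Omega_I$ and an empty determinant equals one. Since $\det\Gamma(X_I)=0$ on the boundary of $\Omega_I$, the map $f_k$ is of class $C^{r-1,1}_{\rm loc}$. It is equivariant and permutation invariant.

Let $v_+$ and $v_-$ be a positive and a negative standard basis vector, and let $u_1,\dots,u_{n-2}$ be the remaining ones. Put $\ell_\pm=(v_+\pm v_-)/\sqrt2$. The circle $S$ consists of the points
\[
X_\theta=\big(u_1,\dots,u_{n-2},\;\cos(\theta+\tfrac\pi4)\ell_+,\;\sin(\theta+\tfrac\pi4)\ell_+,\;0,\dots,0\big).
\]
Only $I=\{1,\dots,n-2\}$ contributes on $S$, and
\begin{equation}\label{eq:circle}
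f_k(X_\theta)=\cos\big((r+2k)\theta\big)\,\ell_+^{\otimes r}.
\end{equation}
The boosts $\ell_\pm\mapsto e^{\pm s}\ell_\pm$ move every $X_\theta$ towards $(u_1,\dots,u_{n-2},0,\dots,0)$ as $s\to-\infty$. So every continuous $G^0$-invariant function is constant on $S$.

For a $G^0$-equivariant polynomial $Q$, the same boosts show that the $\ell_+^{\otimes r}$-coordinate of $Q(u_1,\dots,u_{n-2},a_1\ell_+,a_2\ell_+,0,\dots,0)$ is homogeneous of degree $r$ in $(a_1,a_2)$. Thus the $\ell_+^{\otimes r}$-coordinate of $F(X_\theta)$ is a trigonometric polynomial $\psi(\theta)$ of degree at most $r$. For $\theta_j=j\pi/(r+2)$ we have
\[
\sum_{j=0}^{2r+3}(-1)^j\psi(\theta_j)=0,\qquad
\sum_{j=0}^{2r+3}(-1)^j\cos\big((r+2)\theta_j\big)=2r+4 .
\]
The basis $u_1,\dots,u_{n-2},\ell_+,\ell_-$ is orthonormal in the Euclidean sense, so $|f_1-F|\geq1$ at some $X_{\theta_j}$. This proves 1).

The maps \eqref{eq:circle} are linearly independent. Some nonzero finite combination of them is therefore orthogonal in $L^2(S)$ to all $B_j$. Since the $\alpha_j$ are constant on $S$, this proves 2).
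\end{proof}

The positive results use a standard localization argument, which is a form of the Stone--Weierstrass theorem for modules \cite{Nachbin}.

\begin{lemma}\label{lem:glue}
Let $K\subset V^N$ be compact and let $f:K\to V^{\otimes r}$ be continuous. Let $\mathcal B$ be a linear space of continuous maps $K\to V^{\otimes r}$. Suppose that, for every fiber $\F$, the map $f$ is a uniform limit of elements of $\mathcal B$ on $K\cap\F$. Then $f$ is a uniform limit on $K$ of finite sums $\sum_j\varphi_j(\Gamma(X))B_j(X)$, where $B_j\in\mathcal B$ and the $\varphi_j$ are networks with one hidden layer.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. For $\Gamma_0\in\Gamma(K)$, choose $B\in\mathcal B$ with $|f-B|<\epsilon$ on $K\cap\Gamma^{-1}(\Gamma_0)$. The compact set $\Gamma(\{X\in K:|f(X)-B(X)|\geq\epsilon\})$ does not contain $\Gamma_0$. Its complement is an open neighborhood of $\Gamma_0$ over which $|f-B|<\epsilon$.

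Cover $\Gamma(K)$ by finitely many such neighborhoods, with corresponding maps $B_j$. For a subordinate continuous partition of unity $\psi_j$, we have $|f-\sum_j(\psi_j\circ\Gamma)B_j|<\epsilon$ on $K$. Each $\psi_j$ is a uniform limit on $\Gamma(K)$ of networks with one hidden layer \cite{Leshno}.
\end{proof}

\begin{theorem}\label{thm:gram}
A continuous equivariant map $f:V^N\to V^{\otimes r}$ is approximable by Gram networks if and only if the following condition holds.
\begin{itemize}
\item[{\rm(P)}] Whenever $(\spn X^0)^\perp$ is a Minkowski plane and $\ell$ is a null vector in it, the map $a\mapsto f(X^0+\ell a^\top)$ is a polynomial on $\R^N$.
\end{itemize}
Every equivariant map of class $C^r$ is approximable. Gram networks are universal if and only if the form is symplectic, or the form is definite, or $r=0$, or $N<n$.
\end{theorem}
\begin{proof}
The Gram matrix of $X^0+\ell a^\top$ does not depend on $a$. A Gram network is thus a polynomial in $a$ of degree at most $r$, and so is any pointwise limit of Gram networks. Hence (P) is necessary.

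By Proposition~\ref{prop:fiber} and Lemma~\ref{lem:glue} with $\mathcal B=\E$, the map $f$ is approximable as soon as all functions $h_\beta$, on all exceptional fibers, are polynomials. This is so in each of the following situations.
\begin{itemize}
\item Condition (P) holds.
\item The map $f$ is of class $C^r$. Then $h_\beta$ is of class $C^r$ and homogeneous of degree $m_\beta\leq r$, so it equals its Taylor polynomial at zero.
\item The form is symplectic or definite, or $r=0$. Then no $h_\beta$ occurs.
\item $N<n$. Then $|J|\leq1$ on exceptional fibers, and an element of $\Hc_m$ in at most one variable is a polynomial.
\end{itemize}
In all remaining cases, Theorem~\ref{thm:lower} excludes universality.
\end{proof}

The functions $\varphi_j$ in Lemma~\ref{lem:glue} can equally be taken to be polynomials. Together with Theorem~\ref{thm:lower}, this shows that equivariant polynomials are dense in exactly the same cases.

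\subsection{Light-cone networks}
Let $G=O(p,q)$ with $p,q\geq1$. For $h\in\Hc_1$ define
\begin{equation}\label{eq:unit}
H_I[h](X)=\begin{cases}\big(\det\Gamma(X_I)\big)^2\,\big(h(a)\ell_++h(b)\ell_-\big),&X\in\Omega_I,\\[2pt] 0,&X\notin\Omega_I.\end{cases}
\end{equation}
Computing $\ell_\pm$ takes a linear solve and one quadratic equation.

\begin{lemma}\label{lem:unit}
The map $H_I[h]$ is continuous and equivariant on $V^N$. For every compact set $K$ there is a constant $C_K$, independent of $h$, such that
\[
|H_I[h](X)|\leq C_K\,|\det\Gamma(X_I)|\,\max_{|a|=1}|h(a)|,\qquad X\in K .
\]
\end{lemma}
\begin{proof}
Let $X\in\Omega_I$ and $U=\spn X_I$. Since $|a|\leq|X||\ell_-|$ and $|b|\leq|X||\ell_+|$,
\[
|h(a)\ell_++h(b)\ell_-|\leq2|X|\,|\ell_+||\ell_-|\max_{|a|=1}|h(a)| .
\]
Moreover,
\[
|\ell_+||\ell_-|\leq|\ell_+\otimes\ell_-+\ell_-\otimes\ell_+|=|\eta-\eta_U| .
\]
By Cramer's rule, the right-hand side is at most a constant times $|\det\Gamma(X_I)|^{-1}$ on $K\cap\Omega_I$. This gives the estimate. The estimate implies continuity at the boundary of $\Omega_I$, where the determinant vanishes. The rest follows from Definition~\ref{def:lift}.
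\end{proof}

To make $h$ trainable we use a homogeneous network. The following statement is the case of the standard dilation and degree one in Polyakov's approximation theorem. Related results for ReLU networks are in \cite{Tang}, \cite{BHK}.

\begin{theorem}[{\cite[Theorem 3]{Polyakov}}]\label{thm:hom}
Let $h$ be a continuous function on a Euclidean space with $h(\lambda a)=\lambda h(a)$ for $\lambda>0$. For every $\epsilon>0$ there are a row $C$, a matrix $A$ and a vector $\xi$ such that the function
\begin{equation}\label{eq:hnet}
h_\epsilon(a)=|a|\,C\sigma\big(Aa/|a|+\xi\big),\qquad h_\epsilon(0)=0,
\end{equation}
satisfies $|h(a)-h_\epsilon(a)|\leq\epsilon|a|$ for all $a$.
\end{theorem}

\begin{definition}\label{def:net}
A light-cone unit is a map $H_I[h]$ in which $h$ is the odd part of a function \eqref{eq:hnet}. A light-cone network is a finite sum
\[
F(X)=\sum_j\varphi_j(\Gamma(X))\,E_j\big(X,H_j(X)\big).
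\]
Here $\varphi_j$ is a network with one hidden layer, $H_j$ is a light-cone unit, and $E_j$ is an elementary tensor in $x_1,\dots,x_N,H_j(X)$ which contains $H_j(X)$ at most once.
\end{definition}

\begin{theorem}\label{thm:main}
Every light-cone network is continuous and $O(p,q)$-equivariant. For all $p,q\geq1$, all $N$ and all $r$, light-cone networks are universal.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:unit}. For the second, let $\mathcal B$ be the span of the maps $E_j(X,H_j(X))$. By Lemma~\ref{lem:glue} and Proposition~\ref{prop:fiber}, it suffices to approximate $\Lambda_I^m[h]$, for $h\in\Hc_m$, by elements of $\mathcal B$ of rank $m$ on compact subsets of an exceptional fiber $\F$.

For $\mathbf j=(j_1,\dots,j_{m-1})\in J^{m-1}$, put
\[
h_{\mathbf j}(a)=\frac{h(a)\,a_{j_1}\cdots a_{j_{m-1}}}{|a|^{2(m-1)}},\qquad h_{\mathbf j}(0)=0 .
\]
Then $h_{\mathbf j}\in\Hc_1$ and $\sum_{\mathbf j}h_{\mathbf j}(a)a_{j_1}\cdots a_{j_{m-1}}=h(a)$. On $\F$, the columns of $Z(X)$ are $z_j=a_j\ell_++b_j\ell_-$, with $a=0$ or $b=0$. Consequently,
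\[
\Lambda_I^m[h]=\big(\det(\Gamma_0)_{II}\big)^{-2}\sum_{\mathbf j}H_I[h_{\mathbf j}]\otimes z_{j_1}\otimes\dots\otimes z_{j_{m-1}}\qquad\text{on }\F .
\]
Each $z_j$ is a fixed linear combination of the inputs on $\F$. Apply Theorem~\ref{thm:hom} to $h_{\mathbf j}$. Since $h_{\mathbf j}$ is odd, the odd part of the approximant satisfies the same error bound. As $H_I[h]$ is linear in $h$, Lemma~\ref{lem:unit} shows that $H_I[h_{\mathbf j}]$ is approximable by light-cone units.
\end{proof}

\section{Time and Space Orientation}

\subsection{The orthochronous Lorentz group}
Let the signature be $(1,n-1)$ with $n\geq2$, so that timelike vectors have positive square. Let $G^+=O^+(1,n-1)$ be the subgroup that preserves the future cone. We make two changes in Definition~\ref{def:net}.

First, in \eqref{eq:unit} we choose $\ell_\pm$ future-directed and take $h$ to be a function \eqref{eq:hnet} itself. The pair $\ell_\pm$ is now unique up to interchange and rescaling with $\lambda>0$. So Definition~\ref{def:lift} and Lemma~\ref{lem:unit} apply to positively homogeneous $h$ and give $G^+$-equivariant maps.

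Second, the network must see the time orientation, as noted in \cite{Hume}. We allow any term to be multiplied by one of the continuous $G^+$-invariant functions
\[
\mu_c(X)=\sign(w^0)\max\{0,\ip ww\},\qquad w=Xc,\quad c\in\R^N,
\]
where $w^0$ is the time component. We call the resulting maps \emph{oriented light-cone networks}.

\begin{theorem}\label{thm:ortho}
For all $N$ and $r$, oriented light-cone networks are continuous, $G^+$-equivariant and universal for $G^+$.
\end{theorem}
\begin{proof}
Let $f$ be continuous and $G^+$-equivariant. By Lemma~\ref{lem:glue}, it suffices to treat one fiber $\F$. We use the notation of the proof of Proposition~\ref{prop:fiber}.

\emph{Case 1: $U(X^0)$ contains a timelike vector $X^0c$.} Then $V'$ is definite, $Z(X)=0$ on $\F$, and $\F$ is one $G$-orbit. It splits into two $G^+$-orbits, on which $\mu_c$ takes the values $\pm\rho$, where $\rho=c^\top\Gamma_0c>0$. The stabilizer in $G$ of a point of $\F$ fixes a timelike vector, so it lies in $G^+$. By Lemma~\ref{lem:fixed} and equivariance, $f$ coincides on the two orbits with elements $E_\pm\in\E$. Hence, on $\F$,
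\[
f=\tfrac12(E_++E_-)+\tfrac1{2\rho}\,\mu_c\,(E_+-E_-).
\]

In the other cases $V'$ contains a timelike vector. The reflection in that vector fixes $X_I^0$ and reverses time, so the element $g$ in \eqref{eq:terms} can be chosen in $G^+$.

\emph{Case 2: $V'$ contains a timelike vector and $\dim V'\geq2$.} The maps $f_\beta$ are equivariant under $G^+(V')$. We check that the results on the null cone hold for this group.

In Lemma~\ref{lem:span} we have $k\leq1$. If $k=1$, choose the vectors $Y_i$ timelike, so that their stabilizers preserve the time orientation. If $k=0$, the tensor $f_\beta(0)$ is fixed by the identity component and by a spatial reflection. It is then fixed by the whole complex orthogonal group, and (F2) applies.

Lemma~\ref{lem:dil} needs only the identity component. In Proposition~\ref{prop:rigid} we have $\dim L=1$, and (F3) is replaced by the fact that a positively homogeneous polynomial of degree $m$ is a form of degree $m$. The group $G^+(V')$ is transitive on null lines.

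Thus Proposition~\ref{prop:fiber} holds on $\F$, with positively homogeneous $h_\beta$. The proof of Theorem~\ref{thm:main} applies, without taking odd parts.

\emph{Case 3: $V'$ is a timelike line.} Then $\F$ is one $G^+$-orbit. Let $\nu(X)$ be the future unit normal to $U(X)$. On $\F$, the map $f$ has constant coordinates in the basis $(X_I,\nu(X))$. Since $\nu\otimes\nu=\eta-\eta_{U(X)}$, we may assume that each term contains $\nu$ at most once.

Fix $i\in I$ and use the light-cone coordinates associated with $I'=I\setminus\{i\}$. The vector $z=a_i\ell_++b_i\ell_-$ is spacelike, and $2a_ib_i=\ip zz<0$ is constant on $\F$. The vector $|a_i|\ell_++|b_i|\ell_-$ is future-directed, is orthogonal to $z$ and to $X_{I'}$, and has square $-\ip zz$. So $\nu$ is a constant multiple of $H_{I'}[h]$ on $\F$, where $h(a)=|a_i|$. Theorem~\ref{thm:hom} and Lemma~\ref{lem:unit} finish the proof.
\end{proof}

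\subsection{Future-directed momenta}
Momenta of physical particles lie in the closed future cone $\mathcal C$, and those of massless particles lie on its boundary $\partial\mathcal C$. In the next theorem the target need not extend to other inputs.

\begin{theorem}\label{thm:causal}
Let $n\geq3$, and let $D=\mathcal C^N$ or $D=(\partial\mathcal C)^N$. For all $N$ and $r$, every continuous $G^+$-equivariant map $f:D\to V^{\otimes r}$ is approximable by Gram networks.
\end{theorem}
\begin{proof}
By (F4), we may assume that $f$ has traceless values. By Lemma~\ref{lem:glue}, it suffices to show that $f$ coincides with an element of $\E$ on each nonempty set $D\cap\Gamma^{-1}(\Gamma_0)$.

All entries of $\Gamma_0$ are nonnegative. If $\Gamma_0\neq0$, then $x_1+\dots+x_N$ is a future timelike vector, and $\spn X$ is nondegenerate. We are in Case 1 of the previous proof, and $D$ meets only one of the two orbits. So $f=E_+$ there.

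If $\Gamma_0=0$, all inputs are parallel null vectors. The set in question is then the union of the $G^+$-orbits of the tuples $\ell a^\top$, $a\in[0,\infty)^N$, where $\ell=\ell_1$ is future-directed. The stabilizer of $\ell$ lies in $G^+$. Case 2) of Lemma~\ref{lem:fixed} and tracelessness give $f(\ell a^\top)=h(a)\ell^{\otimes r}$.

Take $B$ from \eqref{eq:nullrot} with $u\in V_0$ and $\ip uu=-2$. The vector $\ell'=\ell_1'$ is null and future-directed, and
\[
e^{tB}\ell=\ell,\qquad e^{tB}\ell'=\ell'-tu+t^2\ell .
\]
Apply Lemma~\ref{lem:dil} to the tuple in $D$ with $x_j=\ell'$ and $x_i=a_i\ell$ for $i\neq j$. It shows that
\[
t\mapsto h(a_1,\dots,a_{j-1},t^2,a_{j+1},\dots,a_N)
\]
is an even polynomial of degree at most $2r$. So $h$ is a polynomial of degree at most $r$ in each variable separately, and hence a polynomial on $[0,\infty)^N$. Equivariance under $\dn(s)$ makes it a form of degree $r$. Therefore $f(X)=X^{\otimes r}c$ on $D\cap\Gamma^{-1}(0)$ for some $c$.
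\end{proof}

\subsection{Transformations of determinant one}
Let $\omega\in V^{\otimes n}$ be the Levi-Civita tensor, so that $g\omega=(\det g)\omega$. For a tensor $T$ of rank $r+n$, let $T\cdot\omega$ be the contraction of its last $n$ slots with $\omega$. The number $\omega\cdot\omega$ is nonzero.

\begin{corollary}\label{cor:so}
Theorems~\ref{thm:main}, \ref{thm:ortho} and \ref{thm:causal} hold for the corresponding subgroups of determinant one if networks are replaced by sums $F_1+F_2\cdot\omega$. Here $F_1,F_2$ are networks of the respective type, with output ranks $r$ and $r+n$.
\end{corollary}
\begin{proof}
Such sums are equivariant under the subgroup. Let $f$ be a target, let $R$ be the reflection in a negative basis vector, and put $f_\pm(X)=\frac12(f(X)\pm Rf(RX))$. The maps $f_+$ and $f_-\otimes\omega$ are equivariant under the subgroup and under $R$. The respective theorem therefore applies to them. It remains to note that $f=f_++(f_-\otimes\omega)\cdot\omega/(\omega\cdot\omega)$.
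\end{proof}

\section{Examples}

\subsection{Example 1: A missing map in closed form}
Take $V=\R^{1,3}$, $N=4$, $I=\{1,2\}$ and $h(a_3,a_4)=a_3^3/(a_3^2+a_4^2)$, with $h(0)=0$. Let $z_3,z_4$ be the projections of $x_3,x_4$ onto $(\spn X_I)^\perp$, and put $\gamma_{ij}=\ip{z_i}{z_j}=a_ib_j+a_jb_i$. Comparing the coefficients of $\ell_\pm$ gives
\[
\Lambda^1_I[h]=\frac{\big(\gamma_{33}(\gamma_{33}-\gamma_{44})+4\gamma_{34}^2\big)z_3-2\gamma_{33}\gamma_{34}\,z_4}{(\gamma_{33}-\gamma_{44})^2+4\gamma_{34}^2}
\]
wherever the denominator, which equals $4|a|^2|b|^2$, is nonzero. The scalar coefficients have no limit as $\gamma\to0$, although the vector itself is continuous.

On the inputs $X_a$ of Section 1.2 with $a=(1,0)$, $(0,1)$ and $(1,1)$, the map $H_I[h]$ takes the values $\ell$, $0$ and $\ell/2$. The $\ell$-coordinate of a tensor-product network is linear in $a$. No such network fits even these three samples.

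\subsection{Example 2: Point clouds in spacetime}
A translation invariant map of $N$ points is a map of $N-1$ differences. For the full Poincar\'e group of $\R^{1,3}$ and translation invariant outputs of rank $r\geq1$, Gram networks in the differences are therefore universal exactly when $N\leq4$. Light-cone networks in the differences are universal for every $N$.

Each network class defined above is closed under permutations of its input vectors. If a target is permutation invariant, we can approximate it on a permutation invariant compact set and average the network over all permutations. This does not increase the error. The approximation theorems thus hold with exact permutation invariance as well.

\section{Conclusion}
For vector inputs and the isometry group of a nondegenerate symmetric or symplectic form, networks built from inner products have exactly one obstruction to universality. It consists of non-polynomial homogeneous functions on the null lines of a Minkowski plane. It is absent for the symplectic group, and for indefinite $O(p,q)$ it appears with $p+q$ inputs. One layer of light-cone units removes it and keeps the network continuous and exactly equivariant.

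When the obstruction is present, the exceptional fibers form a set of Lebesgue measure zero. Our lower bound thus concerns uniform approximation and data on degenerate configurations, such as collinear light rays with transverse polarization vectors. We give no approximation rates, and we do not treat inputs that are spinors or tensors of higher rank.

\end{document}
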